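\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\s}{\mathsf{s}}
\newcommand{\cc}{\mathsf{c}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Leb}{Leb}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title[Almost sure non-parametric rates for least-squares SGD]{Almost sure non-parametric rates for Least-Squares Stochastic Gradient Descent and its SDE model}
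\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how far the mean-square rates of Stochastic Gradient Descent (SGD) on noiseless least squares can be improved along individual trajectories, and we compare the answer with that of its Stochastic Differential Equation (SDE) model. Let $\s<\infty$ be the polynomial exponent of the squared error of the gradient flow, and $\cc\in[0,1]$ the capacity exponent of the features. For the SDE, the almost sure rate is at best polynomial for almost every step-size, and is never better than $t^{-C\log\log t}$. For SGD there is a transition at $\s=1$. If $\s<1$, trajectories cannot beat the exponent of the gradient flow. For every $\s>1$ and every $\cc$, we construct a problem on which the error after $k$ steps is almost surely at most $\exp(-k^{\beta_*-o(1)})$, where
\[
\beta_*=\min\Big\{1-\frac1\s,\ \frac{\s-\cc}{\s-\cc+2}\Big\}.
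\]
We prove that no problem with these exponents allows a larger value than $\beta_*$, outside a null set of step-sizes. This null set can be non-empty.
\end{abstract}

\maketitle

\section{Introduction}

When a linear predictor fits the data exactly, stochastic gradient descent (SGD) converges with a constant step-size and without averaging. In large dimension its speed is described by non-parametric rates: power laws whose exponent is set by a \emph{source} condition on the optimum and a \emph{capacity} condition on the features \cite{BBG,VPF}.

Schertzer and Pillaud-Vivien \cite{SP} obtained such rates for the stochastic differential equation (SDE) that has the drift and the noise covariance of SGD \cite{LTE}. In the noiseless case \cite[Sections 4.1 and 5.1]{SP}, they prove almost sure convergence, together with a dimension-free polynomial bound on the mean-square error. They note that, judging from their bounds, the noise appears to slow the dynamics down. In mean square it always does, by Jensen's inequality. A user of SGD, however, observes a single trajectory. How much faster than the mean-square rate can this trajectory be, and does the SDE give the right answer?

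\para{Purpose and contributions.} We answer both questions in terms of the source exponent $\s$ and the capacity exponent $\cc$, the two parameters behind the bound of \cite{SP}. Assume that $\s<\infty$, so that neither the gradient flow nor the mean-square errors decay faster than polynomially.

For the SDE there is little to gain: its almost sure rate is at best polynomial for almost every step-size, and at best $t^{-C\log\log t}$ for every step-size in the range of \cite{SP} (Theorem~\ref{thm:sde}). For SGD, the exponent of the gradient flow cannot be beaten if $\s<1$ (Theorem~\ref{thm:rough}). As soon as $\s>1$, there are problems on which SGD converges almost surely at the \emph{stretched-exponential} rate $\exp(-k^{\beta_*-o(1)})$ (Theorem~\ref{thm:fast}). This holds at every fixed step-size, however small, so the SDE misses the order of magnitude of the almost sure rate. Our main result is the matching lower bound (Theorem~\ref{thm:lower}): on \emph{every} problem with exponents $(\s,\cc)$, and for almost every step-size, the exponent $\beta_*$ cannot be exceeded. Exceptional step-sizes do exist (Proposition~\ref{prop:exception}).

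\para{Further related work.} The closest results are those of Berthier, Bach and Gaillard \cite[Theorems 1 and 2]{BBG}. They imply that the mean-square error of SGD is $O(k^{-\alpha})$ for $\alpha<\min(\s,\cc)$ and is not $O(k^{-\alpha})$ for $\alpha>\s$. We show that this lower bound holds almost surely when $\s<1$, that it can fail when $\s>1$, and we find what replaces it. The later analyses of the last iterate \cite{VPF,DD} also bound expectations. Recent almost sure \cite{OPW} and high-probability \cite{GPP} rates concern the worst case over classes of convex problems, whereas our lower bounds hold for each problem. In finite dimension, the difference between the mean-square and almost sure exponential rates of the randomized Kaczmarz method was studied in \cite{AWL}.

Several of our tools come from elsewhere. Bounding a matrix product from below by subharmonicity in a complex parameter is an idea of Herman \cite{Herman}, and Lemma~\ref{lem:cartan} is a form of Cartan's estimate \cite{Levin}. Theorem~\ref{thm:sde}(i) is an analogue of the Carbery--Wright inequality \cite{CW}; its proof rotates two independent Gaussian inputs, as Kane \cite{Kane} does for polynomials. Proposition~\ref{prop:entropy} uses the entropy method \cite{BLM}, and is close in spirit to hypercontractivity for functions with small influences \cite{KLLM}.

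\para{Organisation of the paper.} Section~\ref{sec:setup} introduces the two dynamics and the two exponents. Section~\ref{sec:sde} treats the SDE. Section~\ref{sec:sgd} treats SGD, first for $\s<1$ (Section~\ref{sec:rough}) and then for $\s\ge1$ (Section~\ref{sec:smooth}). All proofs are in the Appendix.

\section{Set-up: noiseless least squares in a Hilbert space}
\label{sec:setup}

The non-parametric bounds of \cite{SP} do not depend on the dimension, and are meant to cover kernel methods \cite[Section 2.1]{SP}. We therefore work in a real separable Hilbert space $\HH$.

\subsection{The least-squares problem and SGD}
Let $X\in\HH$ be a random feature with $\|X\|^2\le K$, and let $Y=\ip{\theta_*}{X}$. Restricting to the closed span of the features, we assume that $\Sigma=\E[X\otimes X]$ is injective. The initial error $\eta_0=\theta_0-\theta_*$ is deterministic. By scaling, we take
\[
K=1,\qquad \|\eta_0\|=1 .
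\]
Let $X_1,X_2,\dots$ be independent copies of $X$, with natural filtration $(\F_k)$. The error of SGD with step-size $\gamma\in(0,2)$ is
\[
\eta_k(\gamma)=\Phi_k(\gamma)\eta_0,\qquad
\Phi_k(\gamma)=(I-\gamma X_k\otimes X_k)\cdots(I-\gamma X_1\otimes X_1).
\]
We drop $\gamma$ when it is clear. Set $S=I-\gamma\Sigma$ and $A_k=X_k\otimes X_k-\Sigma$. For every $y\in\HH$,
\begin{align}
\|\Phi_ky\|^2&\le\|\Phi_{k-1}y\|^2-\gamma(2-\gamma)\ip{X_k}{\Phi_{k-1}y}^2,\label{eq:dissip}\\
\Phi_Ty&=S^Ty-\gamma\sum_{k=1}^TS^{T-k}A_k\Phi_{k-1}y.\label{eq:duhamel}
\end{align}
Here $S^T$ is the $T$-th power of $S$, and the terms of the sum are martingale increments.

\subsection{Source and capacity exponents}
With $K_\alpha=\esssup\ip{X}{\Sigma^{-\alpha}X}$, define
\[
\s=\sup\{\alpha\ge0:\ip{\eta_0}{\Sigma^{-\alpha}\eta_0}<\infty\},\qquad
\cc=\sup\{\alpha\ge0:K_\alpha<\infty\}.
\]
If $\s<\infty$, then $\E\ip{X}{\Sigma^{-1}X}=\dim\HH=\infty$, and hence $\cc\le1$.

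Let $P_t$ be the spectral projector of $\Sigma$ on $(0,1/t]$. Put $p_t=\|P_t\eta_0\|$ and $v_t=P_t\eta_0/p_t$. Since $\ip{\eta_0}{\Sigma^{-\alpha'}\eta_0}\le\sum_{t=1,2,4,\dots}(2t)^{\alpha'}p_t^2$ for all $\alpha'\ge0$, the set
\begin{equation}\label{eq:scales}
\T_\alpha=\{t\in\{4,8,16,\dots\}:\ p_t^2\ge t^{-\alpha}\}\quad\text{is infinite for every }\alpha>\s .
\end{equation}
The gradient flow satisfies $\|e^{-t\Sigma}\eta_0\|\ge p_t/e$. Its squared error is thus $O(t^{-\alpha})$ for every $\alpha<\s$, and for no $\alpha>\s$.

\subsection{The continuous model}
Let $(\varphi_i)$ be an orthonormal basis of the centered square-integrable functions of $X$, and let $M_i=\E[\varphi_i(X)X\otimes X]$. Given independent Brownian motions $B=(B^i)$, the error of the continuous model solves
\begin{equation}\label{eq:sde}
d\zeta_t=-\Sigma\zeta_t\,dt+\sqrt\gamma\sum_iM_i\zeta_t\,dB^i_t,\qquad \zeta_0=\eta_0 .
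\end{equation}
Time $t$ corresponds to $t/\gamma$ steps. By Parseval's identity, $\sum_iM_i\zeta\otimes M_i\zeta$ is the covariance of the stochastic gradient $\ip{X}{\zeta}X$. In $\R^d$, equation \eqref{eq:sde} therefore has the same generator, and its solution the same law, as the training or online SDE of \cite{SP}. Taking the trace gives
\begin{equation}\label{eq:noise}
\sum_i\|M_i\zeta\|^2\le\ip{\zeta}{\Sigma\zeta}.
\end{equation}
In this notation, the non-parametric bound of \cite{SP} reads $\E\|\zeta_t\|^2=O(t^{-\alpha})$ for $\gamma<1/3$ and $\alpha<\min(\s,\cc)$.

\section{Almost sure rates for the continuous model}
\label{sec:sde}

We first show that a trajectory of the SDE cannot be much faster than its mean square.

\begin{theorem}\label{thm:sde}
Let $(\zeta_t)_{t\ge0}$ solve \eqref{eq:sde} with $\gamma\in(0,1/3)$.
\begin{enumerate}[label=\textbf{(\roman*)}]
\item \textbf{Non-asymptotic bound.} There is a universal constant $C$ such that, if $\ell\ge2$ and $\E\|\zeta_t\|^2\ge e^{-\ell}$, then
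\[
\Pb\Big(\inf_{u\le t}\|\zeta_u\|<e^{-C\ell\log\ell}\Big)\le\frac{C}{\ell^2}.
\]
\item \textbf{Every step-size.} If $\s<\infty$, there is a constant $C'$ such that, almost surely, $\|\zeta_t\|\ge t^{-C'\log\log t}$ for arbitrarily large $t$. If $\E\|\zeta_t\|^2$ is bounded below by a power of $t$ for all large $t$, such a bound holds for all large $t$.
\item \textbf{Almost every step-size.} If $\s<\infty$, then for almost every $\gamma$, almost surely, there is $\alpha<\infty$ such that $\|\zeta_t\|\ge t^{-\alpha}$ for arbitrarily large $t$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:sde}. It uses the fact that the solution is a holomorphic function of the noise amplitude, together with the following estimate. We write $\D$ for the open unit disc.

\begin{lemma}\label{lem:cartan}
For every $r\in(0,1)$ there is $c_r>0$ with the following property. Let $g$ be holomorphic on $\D$, with values in a complex Hilbert space and $\|g\|\le1$. Then, for all $w\in\D$ and $L>0$,
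\[
\Leb\Big\{x\in[-r,r]:\ \|g(x)\|<\|g(w)\|^{L/(1-|w|)}\Big\}\le8e^{-c_rL}.
\]
\end{lemma}

A proof is given in Appendix~\ref{app:cartan}. For the SDE, the gradient flow sits at the center of the disc, and the lemma loses only a constant power. For SGD it will sit on the boundary, and the factor $1/(1-|w|)$ will produce the stretched exponential.

\section{Almost sure rates for SGD}
\label{sec:sgd}

\subsection{The rough case}
\label{sec:rough}

When $\s<1$, the mean-square lower bound of \cite{BBG} holds along trajectories.

\begin{theorem}\label{thm:rough}
Assume that $\s<1$. For every $\gamma\in(0,2)$ and every $\alpha>\s$, almost surely,
\[
\limsup_{k\to\infty}k^\alpha\|\eta_k\|^2=+\infty .
\]
\end{theorem}

The proof is a short martingale argument, given in Appendix~\ref{app:rough}.

\subsection{The smooth case}
\label{sec:smooth}

For $1\le\s<\infty$ and $\cc\in[0,1]$, set
\begin{equation}\label{eq:beta}
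a=\min\Big\{\s-1,\ \frac{\s-\cc}{2}\Big\},\qquad
\beta_*=\frac{a}{1+a}=\min\Big\{1-\frac1\s,\ \frac{\s-\cc}{\s-\cc+2}\Big\}.
\end{equation}

\subsubsection{Stretched-exponential trajectories}
We begin with the simplest instance.

\begin{example}\label{ex:dyadic}
Let $(e_j)_{j\ge0}$ be an orthonormal basis and $\eta_0=e_0$. Up to a common normalization, let
\[
X=e_j\ \text{ with probability }2^{-j}\ \ (j\ge0),\qquad
X=\frac{e_0-e_j}{\sqrt2}\ \text{ with probability }4^{-j}\ \ (j\ge1).
\]
Fix $\gamma<1/3$. The squared error of the gradient flow is at least a constant times $t^{-4}$ for all $t\ge1$. The same follows for the mean-square errors of SGD and of the SDE. By Theorem~\ref{thm:sde}(ii), almost surely $\|\zeta_t\|\ge t^{-C'\log\log t}$ for all large $t$. Yet for every $\beta<1/2$, almost surely,
\[
\|\eta_k\|\le\exp(-k^\beta)\quad\text{for all large }k .
\]
\end{example}

The slow direction $e_j$ starts with no error. It can only receive some from the rare sample $(e_0-e_j)/\sqrt2$, which we call a \emph{link}. The gradient flow and the SDE feel every link from time zero, while the error is still of order one. SGD feels a link only when it draws it, and by then there is almost no error left to transfer. Spacing out the scales strengthens this effect.

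\begin{theorem}\label{thm:fast}
For every $\s\in(1,\infty)$ and $\cc\in[0,1]$, there is a problem with source exponent $\s$ and capacity exponent $\cc$ such that, for every $\gamma\in(0,2)$ and every $\beta\in(0,\beta_*)$, almost surely,
\[
\|\eta_k\|\le\exp(-k^\beta)\quad\text{for all large }k .
\]
\end{theorem}

The construction, and the proof of the claims of Example~\ref{ex:dyadic}, are in Appendix~\ref{app:fast}.

\subsubsection{The matching lower bound}
Our main result states that no other problem does better.

\begin{theorem}\label{thm:lower}
Consider any problem with source exponent $\s\in[1,\infty)$ and capacity exponent $\cc$. For almost every $\gamma\in(0,2)$, almost surely, for every $\beta>\beta_*$,
\[
\|\eta_k\|\ge\exp(-k^\beta)\quad\text{for infinitely many }k .
\]
\end{theorem}

The proof, in Appendix~\ref{app:lower}, runs SGD on the same samples with a much smaller step-size $z$. The map $\gamma\mapsto\eta_T(\gamma)$ is a polynomial bounded by one on the disc $|\gamma-1|<1$. By Lemma~\ref{lem:cartan}, if $\|\eta_T(z)\|$ is only polynomially small, then $\log(1/\|\eta_T(\gamma)\|)$ is at most of order $z^{-1}\log T$ for most $\gamma$. We show that, for $z$ slightly below $t^{-a}$, the directions in the range of $P_t$ still carry a polynomially small error after $T=t/z$ steps. Then $1/z\approx T^{a/(1+a)}$, which is the exponent of the theorem.

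The two terms in the definition of $a$ come from two different estimates. The first needs no capacity condition.

\begin{proposition}\label{prop:variance}
Let $\kappa\in[0,1)$ be such that $C_\kappa=\ip{\eta_0}{\Sigma^{-\kappa}\eta_0}<\infty$. For every step-size $z\le(1-\kappa)/4$, every unit vector $v$ and every $T\ge1$,
\[
\Var\ip{v}{\eta_T(z)}\le\frac{2C_\kappa}{1-\kappa}\,z\,(zT)^{-\kappa}.
\]
\end{proposition}

In the second, the signal only has to exceed a multiple of the effect $z\sigma$ of \emph{one} sample. Chebyshev's inequality would require it to exceed $\sqrt z\,\sigma$, and would not give the sharp exponent.

\begin{proposition}\label{prop:entropy}
Let $b>0$, and let $\kappa\ge0$ be such that $K_\kappa<\infty$. There are $\pi_0>0$ and $t_*$ such that the following holds. Let $t\ge t_*$, $z\in[t^{-b},t^{-b/2}]$, $T=\lfloor t/z\rfloor$ and $\sigma=\sqrt{K_\kappa}\,t^{-\kappa/2}$. For every deterministic $y$ with $\|y\|\le1$ and $\|P_ty\|\ge32z\sigma$,
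\[
\Pb\big(\|\Phi_T(z)y\|\ge4z\sigma\big)\ge\pi_0 .
\]
\end{proposition}

Both propositions are proved in Appendix~\ref{app:small}.

\subsubsection{Exceptional step-sizes}
In Theorem~\ref{thm:lower}, ``almost every'' cannot be replaced by ``every''.

\begin{proposition}\label{prop:exception}
There is a problem with $\s=4$ and $\cc=0$ on which, for $\gamma=1$, almost surely $\eta_k=0$ for all large $k$.
\end{proposition}

The proof is at the end of Appendix~\ref{app:fast}.

\section{Conclusion and Perspectives}

When the source exponent is finite, the polynomial form of the rates of \cite{SP} is essentially final for the SDE, even along trajectories. For SGD this is so when $\s<1$. When $\s>1$, the best almost sure rate compatible with given source and capacity exponents is $\exp(-k^{\beta_*+o(1)})$, outside a null set of step-sizes. Matching the drift and the covariance of SGD is thus not enough to predict its almost sure rate.

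Two questions remain open here. We do not know whether Theorem~\ref{thm:lower} has exceptional step-sizes below $1/K$, where every step of SGD is invertible. We also do not know whether Theorem~\ref{thm:sde}(iii) holds for every step-size, which would remove the factor $\log\log t$ from the first assertion of Theorem~\ref{thm:sde}(ii).

\clearpage
\appendix

\begin{center}
{\Large\textsc{Organization of the Appendix}}
\end{center}

\medskip
\noindent\textbf{\ref{app:cartan}. The Cartan-type estimate.} Proof of Lemma~\ref{lem:cartan}.\\[2pt]
\textbf{\ref{app:sde}. The continuous model.} Proof of Theorem~\ref{thm:sde}.\\[2pt]
\textbf{\ref{app:rough}. The rough case.} Proof of Theorem~\ref{thm:rough}.\\[2pt]
\textbf{\ref{app:fast}. The construction.} Proofs of Theorem~\ref{thm:fast}, Example~\ref{ex:dyadic} and Proposition~\ref{prop:exception}.\\[2pt]
\textbf{\ref{app:small}. Estimates at small step-size.} Proofs of Propositions~\ref{prop:variance} and~\ref{prop:entropy}.\\[2pt]
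\textbf{\ref{app:lower}. The lower bound.} Proof of Theorem~\ref{thm:lower}.

\section{The Cartan-type estimate}
\label{app:cartan}

\begin{proof}[Proof of Lemma~\ref{lem:cartan}]
We may assume that $g(w)\neq0$. Then $u=-\log\|g\|$ is a non-negative superharmonic function on $\D$, not identically infinite. By the Riesz and Herglotz representation theorems \cite{Ransford}, such a function is the sum of a Green potential and of the Poisson integral of a positive measure. In other words, $u=\int k_\omega\,\nu(d\omega)$ for a positive measure $\nu$ on $\overline\D$, where
\[
k_\omega(x)=\frac1{1-|\omega|}\log\Big|\frac{1-\bar\omega x}{x-\omega}\Big|\quad(|\omega|<1),\qquad
k_\omega(x)=\frac{1-|x|^2}{|x-\omega|^2}\quad(|\omega|=1).
\]
The identity $|1-\bar\omega x|^2-|x-\omega|^2=(1-|x|^2)(1-|\omega|^2)$ and the bounds $1-1/y\le\log y\le y-1$ give
\[
\frac{1-|x|}8\le k_\omega(x)\le\frac1{|x-\omega|^2}.
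\]
Hence the total mass $N$ of $\nu$ is at most $8u(w)/(1-|w|)$. If $N=0$, then $u=0$ and there is nothing to prove.

There is $C_r$ such that $k_\omega(x)\le C_r\log(4/|x-\operatorname{Re}\omega|)$ for all $x\in[-r,r]$ and $\omega\in\overline\D$. This follows from the definition of $k_\omega$ if $|\omega|\le(1+r)/2$, and from the upper bound above otherwise. By Jensen's inequality for $\nu/N$,
\[
\int_{-r}^r\exp\Big(\frac{u(x)}{2C_rN}\Big)dx\le\sup_{y\in[-1,1]}\int_{-1}^1\frac{2\,dx}{\sqrt{|x-y|}}\le8 .
\]
On the set of the lemma, $u(x)>LN/8$. Markov's inequality concludes, with $c_r=1/(16C_r)$.
\end{proof}

\section{The continuous model: proofs of Section~\ref{sec:sde}}
\label{app:sde}

By It\^o's formula and \eqref{eq:noise}, the drifts of $\|\zeta_t\|^2$ and $\|\zeta_t\|^4$ are at most $-(2-\gamma)\ip{\zeta_t}{\Sigma\zeta_t}$ and $-(4-6\gamma)\|\zeta_t\|^2\ip{\zeta_t}{\Sigma\zeta_t}$. For $\gamma<1/3$, both processes are supermartingales.

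\para{Complex noise amplitudes.} Fix $t$ and let $\tilde B$ be an independent copy of $B$. For $\mathbf z=(z_1,z_2)\in\mathbb C^2$, let $\Psi(\mathbf z)$ be the solution at time $t$ of \eqref{eq:sde}, in the complexification of $\HH$, with $\sqrt\gamma\,dB^i$ replaced by $z_1dB^i+z_2d\tilde B^i$. The same computation gives $\E\|\Psi(\mathbf z)\|^2\le1$ whenever $|\mathbf z|^2=|z_1|^2+|z_2|^2\le2$.

Iterating Duhamel's formula expands $\Psi(\mathbf z)=\sum_{k\ge0}F_k(\mathbf z)$ into orthogonal iterated It\^o integrals. Here $F_k$ is a homogeneous polynomial of degree $k$ in $\mathbf z$, with random coefficients. By orthogonality and homogeneity, $\E\|F_k(\mathbf z)\|^2\le(|\mathbf z|^2/2)^k$.

Let now $\mathbf z(w)$ be holomorphic on the disc $|w|<6/5$, with $|\mathbf z(w)|^2\le1.9$. The series $g(w)=\sum_kF_k(\mathbf z(w))$ converges almost surely in $L^2$ of this disc. It thus defines a holomorphic version of $\Psi(\mathbf z(w))$. The sub-mean inequality on discs of radius $1/5$ gives
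\begin{equation}\label{eq:sup}
\E\sup_{\D}\|g\|^2\le36 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sde}]
\textbf{(i)} Take $\mathbf z(w)=\sqrt\gamma(\cos\vartheta,\sin\vartheta)$ with $\vartheta=w+\pi/4$. This is allowed, since $|\mathbf z(w)|^2=\gamma\cosh(2\operatorname{Im}w)\le\cosh(2.4)/3<1.9$. For real $\vartheta$, $g(w)$ is the solution of \eqref{eq:sde} driven by the Brownian motions $B^\vartheta=B\cos\vartheta+\tilde B\sin\vartheta$.

The event $\G=\{\|g(\pi/4)\|^2\ge e^{-\ell}/2\}$ depends only on $\tilde B$. As $\E\|\zeta_t\|^4\le1$, the Paley--Zygmund inequality gives $\Pb(\G)\ge e^{-2\ell}/4$. Let $\Qb=\Pb(\cdot\,|\,\G)$. By \eqref{eq:sup}, we have $\sup_\D\|g\|\le e^{2\ell}$ outside an event of $\Qb$-probability at most $144e^{-2\ell}$. In that case we apply Lemma~\ref{lem:cartan} to $e^{-2\ell}g$, with $w=r=\pi/4$ and $L=5c_r^{-1}\log\ell$. Since $e^{-2\ell}\|g(\pi/4)\|\ge e^{-3\ell}$ on $\G$, we obtain
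\[
\Leb\{x\in[-\pi/4,\pi/4]:\|g(x)\|<\delta\}\le8\ell^{-5},\qquad \delta=e^{-C_1\ell\log\ell},
\]
for a universal $C_1\ge1$. By Fubini's theorem, there is a deterministic $\vartheta\in[0,\ell^{-3}]$ such that
\begin{equation}\label{eq:Q}
\Qb\big(\|g(\vartheta-\pi/4)\|<\delta\big)\le8\ell^{-2}+144e^{-2\ell}.
\end{equation}

We now remove the conditioning. Under $\Qb$, the law of $B^\vartheta$ has density $U_{\sin\vartheta}\phi$ with respect to the Wiener measure, where $\phi=\mathbf 1_\G/\Pb(\G)$ and $U_\rho$ is the Ornstein--Uhlenbeck operator with correlation $\rho$. Write $\Ent Z=\E[Z\log Z]-\E Z\log\E Z$. The Gaussian logarithmic Sobolev inequality gives $\Ent(U_\rho\phi)\le\rho^2\Ent\phi$ \cite[Chapter 5]{BGL}. Here $\Ent\phi=\log(1/\Pb(\G))\le3\ell$. By Pinsker's inequality, the laws of $B^\vartheta$ under $\Qb$ and $\Pb$ are within $(3\ell^{-5}/2)^{1/2}\le\ell^{-2}$ in total variation. Hence \eqref{eq:Q} gives
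\[
\Pb(\|\zeta_t\|<\delta)\le9\ell^{-2}+144e^{-2\ell}.
\]
Finally, optional stopping of the supermartingale $\|\zeta_u\|^2$ gives
\[
\Pb\Big(\inf_{u\le t}\|\zeta_u\|<\delta^2,\ \|\zeta_t\|\ge\delta\Big)\le\delta^2\le\ell^{-2}.
\]
Adding the last two bounds proves (i).

\textbf{(ii)} Let $\alpha>\s$. For $t\in\T_\alpha$, Jensen's inequality gives $\E\|\zeta_t\|^2\ge\|e^{-t\Sigma}\eta_0\|^2\ge e^{-2}t^{-\alpha}$. Apply (i) with $\ell=2+\alpha\log t$. The failure probabilities are summable over dyadic $t$, so the Borel--Cantelli lemma gives the first assertion. For the second, argue in the same way at all large dyadic times; the infimum in (i) covers the times in between.

\textbf{(iii)} Take $\mathbf z(w)=(w,0)$ and write $g_t$ for the resulting function. Then $g_t(0)=e^{-t\Sigma}\eta_0$, and $g_t(\sqrt\gamma)=\zeta_t$ almost surely. By \eqref{eq:sup} and Borel--Cantelli, almost surely $\sup_\D\|g_t\|\le t$ for all large dyadic $t$. Fix $\alpha>\s$. For $t\in\T_\alpha$ we have $\|g_t(0)\|/t\ge t^{-\alpha/2-2}$. Lemma~\ref{lem:cartan}, applied to $g_t/t$ with $w=0$ and $r=1/\sqrt3$, gives for all large $t\in\T_\alpha$
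\[
\Leb\big\{x\in[0,r]:\|g_t(x)\|<t^{-L(\alpha/2+2)}\big\}\le8e^{-c_rL}.
\]
By Fatou's lemma, the set of $x\in[0,r]$ for which $\|g_t(x)\|$ decays faster than every power along $\T_\alpha$ has measure at most $8e^{-c_rL}$. As $L$ is arbitrary, this set is null. Fubini's theorem and the change of variable $\gamma=x^2$ conclude.
\end{proof}

\section{SGD: proofs of Section~\ref{sec:sgd}}

\subsection{The rough case}
\label{app:rough}

\begin{proof}[Proof of Theorem~\ref{thm:rough}]
We may assume that $\alpha<1$. Fix $\alpha'\in(\s,\alpha)$ and $R\ge1$, and let
\[
\tau=\inf\{k\ge0:\|\eta_k\|^2>R(k+1)^{-\alpha}\}.
\]
It suffices to show that $\Pb(\tau=\infty)=0$. For $t\in\T_{\alpha'}$, set
\[
N_t=\gamma\sum_{k=1}^t\mathbf 1_{\{\tau\ge k\}}\ip{S^{t-k}v_t}{A_k\eta_{k-1}}.
\]
The vector $S^{t-k}v_t$ has norm at most one and lies in the range of $P_t$, so $\E\ip{S^{t-k}v_t}{X}^2\le1/t$. Since the terms of $N_t$ are martingale increments,
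\[
\E N_t^2\le\frac{4R}{t}\sum_{k=1}^tk^{-\alpha}\le\frac{4R}{1-\alpha}\,t^{-\alpha}.
\]
On the other hand, $\ip{v_t}{S^t\eta_0}\ge(1-2/t)^tp_t\ge t^{-\alpha'/2}/16$. On $\{\tau=\infty\}$, equation \eqref{eq:duhamel} therefore gives $N_t\ge t^{-\alpha'/2}/16-\sqrt R\,t^{-\alpha/2}$. By Chebyshev's inequality, $\Pb(\tau=\infty)=O(t^{\alpha'-\alpha})$. We let $t\to\infty$, using \eqref{eq:scales}.
\end{proof}

\subsection{The construction}
\label{app:fast}

Fix numbers $\s>1$ and $\cc\in[0,1]$, and define $a>0$ by \eqref{eq:beta}. Equivalently, $\s=\max\{a+1,2a+\cc\}$. Let $t_0=1$ and $t_j\ge2t_{j-1}$. For $j\ge1$, put
\[
q_j=t_j^{-a},\qquad \varepsilon_j^2=\min\{1,j^2t_j^{-\cc}\},\qquad m_j=\lceil q_j\varepsilon_j^2t_j\rceil .
\]
Let $\HH$ have the orthonormal basis formed by $e_0$ and the vectors $e_{j,i}$ with $j\ge1$ and $1\le i\le m_j$. We call $j$ the \emph{level}. Take $\eta_0=e_0$, and draw $X$ with probability proportional to the following weights:
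\[
\begin{array}{c|ccc}
\text{value of }X & e_0 & \varepsilon_je_{j,i} & (e_0-\varepsilon_je_{j,i})/\sqrt2\\ \hline
\text{weight} & 1 & 1/(\varepsilon_j^2t_j) & q_j/m_j
\end{array}
\]
The vectors of the last column are the links. We have $\|X\|\le1$. Level $j$ has total weight at most $2q_j+t_j^{-1}+j^{-2}$, so the total weight $W\ge1$ is finite.

Let $D$ be the diagonal operator with $De_0=e_0$ and $De_{j,i}=e_{j,i}/t_j$. Since $q_j\varepsilon_j^2/m_j\le1/t_j$,
\begin{equation}\label{eq:D}
D\preccurlyeq W\Sigma=D+\sum_{j,i}\frac{q_j}{2m_j}(e_0-\varepsilon_je_{j,i})^{\otimes2}\preccurlyeq\Big(2+\sum_jq_j\Big)D .
\end{equation}

\begin{lemma}\label{lem:exponents}
This problem has source exponent $\s$ and capacity exponent $\cc$. Moreover, there is $c_0>0$ such that $\|e^{-uW\Sigma}\eta_0\|^2\ge c_0t_j^{-\s}$ for all $j\ge1$ and $0\le u\le t_j$.
\end{lemma}

\begin{proof}
For $\alpha\in[0,1]$ the map $x\mapsto x^\alpha$ is operator monotone. By \eqref{eq:D}, the quadratic forms of $\Sigma^{-\alpha}$ and $D^{-\alpha}$ are then comparable. So $K_\alpha<\infty$ if and only if $\sup_j\varepsilon_j^2t_j^\alpha<\infty$, and the capacity exponent is $\cc$.

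Let $\bar e_j=m_j^{-1/2}\sum_ie_{j,i}$. From \eqref{eq:D}, $W\Sigma e_0=d_0e_0-\sum_jr_j\bar e_j$ and $W\Sigma\bar e_j=d_j\bar e_j-r_je_0$, where
\[
d_0=1+\frac12\sum_jq_j,\qquad
d_j=\frac1{t_j}+\frac{q_j\varepsilon_j^2}{2m_j}\in\Big[\frac1{t_j},\frac3{2t_j}\Big],\qquad
r_j=\frac{q_j\varepsilon_j}{2\sqrt{m_j}}.
\]
The ratio of $r_j^2$ to $\min\{q_j^2\varepsilon_j^2,q_j/t_j\}$ lies in $[1/8,1/4]$. Hence
\begin{equation}\label{eq:r}
t_j^{-\s}/8\le r_j^2\le j^2t_j^{-\s}.
\end{equation}
Write $e^{-uW\Sigma}e_0=y_0(u)e_0+\sum_jy_j(u)\bar e_j$ and $\chi_j(u)=e^{-d_ju}$. With $*$ denoting convolution on $\R_+$,
\[
y_j=r_j\,\chi_j*y_0,\qquad y_0=\chi_0+\psi*y_0,\qquad\text{where }\psi=\sum_{j\ge1}r_j^2\,\chi_0*\chi_j .
\]
As $r_j^2\le q_jd_j/2$, we have $\int\psi\le(d_0-1)/d_0<1$. Thus $y_0=\sum_{n\ge0}\chi_0*\psi^{*n}$, a series of non-negative terms with geometrically decreasing integrals. For $p>0$, it follows that
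\[
\int_0^\infty u^py_0(u)\,du<\infty
\iff\int_0^\infty u^p\psi(u)\,du<\infty
\iff\sum_jr_j^2t_j^{p+1}<\infty
\iff p+1<\s,
\]
where the last step uses \eqref{eq:r}. Since $y_0(u)=\ip{e_0}{e^{-uW\Sigma}e_0}$, the first integral equals $\Gamma(p+1)\ip{e_0}{(W\Sigma)^{-p-1}e_0}$. So the source exponent is $\s$.

Finally, $y_j(t_j)\ge r_j(\chi_j*\chi_0)(t_j)\ge r_je^{-3/2}(1-e^{-1})/d_0$. The last claim follows from \eqref{eq:r}, because $\|e^{-uW\Sigma}e_0\|$ decreases with $u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast} and of the claims of Example~\ref{ex:dyadic}]
Let $J_k$ be the largest level of a link among $X_1,\dots,X_k$, with $J_k=0$ if there is none. Almost surely, $J_k\to\infty$. By induction, $\eta_k$ has no component at levels above $J_k$. So \eqref{eq:dissip} and \eqref{eq:D} give
\[
\E\big[\|\eta_{k+1}\|^2\,\big|\,\F_k\big]\le\Big(1-\frac{\lambda}{t_{J_k}}\Big)\|\eta_k\|^2,\qquad \lambda=\frac{\gamma(2-\gamma)}W .
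\]
Set $V_k=\sum_{l=0}^{k-1}1/t_{J_l}$. The process $e^{\lambda V_k}\|\eta_k\|^2$ is a non-negative supermartingale, hence is almost surely bounded. It remains to bound $V_k$ from below.

Fix $a'\in(0,a)$. The probability that a link of level $j$ is drawn by time $t_j^{a'}$ is at most $t_j^{a'-a}$, which is summable. Thus, almost surely,
\begin{equation}\label{eq:late}
\text{for all large $j$, no link of level $j$ is drawn by time $t_j^{a'}$.}
\end{equation}
Let $k$ be large and $j=J_k$. The first link of level $j$ arrives at a time $\tau\in(t_j^{a'},k]$, and $J_l\le j-1$ for $l<\tau$. Therefore
\begin{equation}\label{eq:V}
t_j\le k^{1/a'}\qquad\text{and}\qquad V_k\ge\max\Big\{\frac k{t_j},\ \frac{t_j^{a'}}{t_{j-1}}\Big\}.
\end{equation}

For Theorem~\ref{thm:fast}, take $t_j=2^{j!}$ for $j\ge1$, so that $t_{j-1}=t_j^{1/j}$ for $j\ge2$. For any $a''\in(0,a')$ and all large $k$,
\[
V_k\ge\max\{k/t_j,\ t_j^{a''}\}\ge k^{a''/(1+a'')}.
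\]
As $a''$ is arbitrarily close to $a$, the theorem follows.

Example~\ref{ex:dyadic} is the case $\s=4$, $\cc=0$, $t_j=2^j$, for which $a=2$ and $\varepsilon_j=m_j=1$. Here \eqref{eq:V} gives $V_k\ge k^{1-1/a'}$ for any $a'<2$. The lower bound on the gradient flow is in Lemma~\ref{lem:exponents}. It passes to the mean-square errors because $\E\zeta_t=e^{-t\Sigma}\eta_0$ and $\|\E\eta_k\|=\|S^k\eta_0\|\ge\|e^{-2\gamma k\Sigma}\eta_0\|$ for $\gamma<1/3$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exception}]
Take $\s=4$, $\cc=0$ and $t_j=2^{j!}$, so that again $a=2$ and $\varepsilon_j=m_j=1$. For $\gamma=1$, drawing $e_0,e_{1,1},\dots,e_{j,1}$ in a row annihilates every vector with no component above level $j$. A given block of $j+1$ samples is equal to this word with probability at least $(Wt_j)^{-j-1}=W^{-j-1}/t_{j+1}$. Since $t_{j+1}^{1/2}W^{-j-1}/(j+1)\to\infty$, the word occurs by time $t_{j+1}^{3/2}$ with probability tending to one. By \eqref{eq:late} with $a'=3/2$, the probability that a link of level above $j$ is drawn by that time tends to zero. Hence $\eta_k$ reaches zero almost surely, and it then stays there.
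\end{proof}

\subsection{Estimates at small step-size}
\label{app:small}

In this subsection the step-size is $z$, so $S=I-z\Sigma$.

\begin{proof}[Proof of Proposition~\ref{prop:variance}]
Let $\mathsf m_k=\sup_{\|v\|\le1}\E\ip{v}{\eta_k}^2$. For $h\in[0,1]$ we have $(k+1)h(1-h)^k\le1$. By the spectral theorem, this gives
\begin{equation}\label{eq:bias}
\|S^k\eta_0\|^2\le C_\kappa(z(k+1))^{-\kappa}.
\end{equation}
We show by induction that $\mathsf m_k\le2C_\kappa(z(k+1))^{-\kappa}$. The case $k=0$ follows from \eqref{eq:bias}. Assume the bound for all $k<T$. Conditioning on $X_k$, for any deterministic $w$,
\[
\E\ip{w}{A_k\eta_{k-1}}^2\le\E\big[\ip{w}{X_k}^2\ip{X_k}{\eta_{k-1}}^2\big]\le\ip{w}{\Sigma w}\,\mathsf m_{k-1}.
\]
By \eqref{eq:duhamel} and the spectral theorem, for a unit vector $v$,
\[
\Var\ip{v}{\eta_T}\le2C_\kappa z^{1-\kappa}\sup_{h\in(0,1]}\sum_{k=1}^Th(1-h)^{2(T-k)}k^{-\kappa}.
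\]
The weights $h(1-h)^{2(T-k)}$ increase with $k$ and sum to at most one, while $k^{-\kappa}$ is non-increasing. By Chebyshev's sum inequality, the last sum is at most $T^{-1}\sum_{k\le T}k^{-\kappa}\le T^{-\kappa}/(1-\kappa)$. This is the claimed bound at time $T$. As $z\le(1-\kappa)/4$, that bound is at most $C_\kappa(z(T+1))^{-\kappa}$. Adding \eqref{eq:bias} closes the induction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:entropy}]
We take $t_*$ large enough that $z\le1/4$. Set
\[
v=\frac{P_ty}{\|P_ty\|},\qquad f=\ip{v}{\Phi_Ty},\qquad h=4z\sigma .
\]
Then $|f|\le1$ and
\begin{equation}\label{eq:mean}
\E f=\ip{v}{S^Ty}\ge(1-z/t)^{t/z}\|P_ty\|\ge\|P_ty\|/4\ge2h .
\end{equation}
Let $f^{(k)}$ be obtained from $f$ by replacing $X_k$ with an independent copy $X_k'$, and let $\Delta_k=f-f^{(k)}$.

\emph{Step 1: the sum of the squared increments.} Expand the product of the factors $S-zA_k$. This gives $f=\sum_Jf_J$, where $J\subset\{1,\dots,T\}$ is the set of indices at which $-zA_k$ is chosen. The term $f_J$ depends only on $(X_k)_{k\in J}$ and is centered in each of these variables. Hence the $f_J$ are orthogonal, and $\sum_k\E\Delta_k^2=2\sum_J|J|\,\E f_J^2$.

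Since $\E A_k^2\preccurlyeq\Sigma-\Sigma^2$, we have $\E(S-\sqrt zA_k)^2\preccurlyeq I-z\Sigma-(z-z^2)\Sigma^2\preccurlyeq I$. By independence,
\[
\sum_Jz^{-|J|}\E f_J^2=\E\ip{v}{(S-\sqrt zA_T)\cdots(S-\sqrt zA_1)y}^2\le1 .
\]
The sequence $nz^n$ decreases for $n\ge1$. Splitting the sum at $|J|=m$, we get for every integer $m\ge1$
\begin{equation}\label{eq:dirichlet}
\sum_k\E\Delta_k^2\le2m\,(\E f^2+z^m).
\end{equation}

\emph{Step 2: the size of one increment.} Almost surely, $\|P_tX\|^2\le t^{-\kappa}\ip{X}{\Sigma^{-\kappa}X}\le\sigma^2$. Fix $l\ge0$ and a deterministic $x$ with $\|x\|\le1$ and $\|P_tx\|\le\sigma$. Define
\[
U_i=\frac{\sqrt z}{\sigma}\ip{S^{l-i}v}{X_i}\ip{X_i}{\Phi_{i-1}x},\qquad
N=\sum_{i=1}^l\big(U_i-\E[U_i\,|\,\F_{i-1}]\big).
\]
By \eqref{eq:duhamel}, $|\ip{v}{\Phi_lx}|\le\sigma+\sigma\sqrt z\,|N|$. As $S^{l-i}v$ lies in the range of $P_t$, we have $|U_i|\le\sqrt z\,|\ip{X_i}{\Phi_{i-1}x}|\le1/2$. By \eqref{eq:dissip}, $\sum_iU_i^2\le1$.

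The inequality $e^{u-u^2}\le1+u$, valid for $u\ge-1/2$, gives
\[
\E\big[e^{\pm U_i-U_i^2}\,\big|\,\F_{i-1}\big]\le\exp\big(\pm\E[U_i\,|\,\F_{i-1}]\big).
\]
So $\E\exp(\pm N-\sum_iU_i^2)\le1$, and therefore $\E e^{\pm N}\le e$. By Markov's inequality,
\begin{equation}\label{eq:one}
\Pb\big(|\ip{v}{\Phi_lx}|>2\sigma\big)\le6e^{-1/\sqrt z}.
\end{equation}
Let $\Phi'$ be the product of the factors of $\Phi_T$ with indices $k+1,\dots,T$. It has the law of $\Phi_{T-k}$ and is independent of $(X_k,X_k')$. Since $|\Delta_k|\le z|\ip{v}{\Phi'X_k}|+z|\ip{v}{\Phi'X_k'}|$, the bound \eqref{eq:one} gives
\begin{equation}\label{eq:increment}
\Pb(|\Delta_k|>h)\le12e^{-1/\sqrt z}.
\end{equation}

\emph{Step 3: an entropy bound.} Let $Z=f^2+h^2$ and $Z^{(k)}=(f^{(k)})^2+h^2$. The subadditivity of entropy \cite[Chapter 4]{BLM} states that $\Ent Z\le\sum_k\E[\Ent_kZ]$, where $\Ent_k$ is the entropy with respect to $X_k$ alone. By Jensen's inequality, $\Ent_kZ$ is at most the covariance of $Z$ and $\log Z$ with respect to $X_k$. Hence
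\[
\Ent Z\le\frac12\sum_k\E\big[(Z-Z^{(k)})(\log Z-\log Z^{(k)})\big].
\]
Let $F\ge F'\ge h$ be the square roots of $Z$ and $Z^{(k)}$, in decreasing order. Then $F-F'\le|\Delta_k|\le2$, and
\[
(F^2-F'^2)\log\frac F{F'}\le(F-F')^2\Big(2+\frac{F-F'}{F'}\Big)\le3\Delta_k^2+\frac8h\,\mathbf 1_{\{|\Delta_k|>h\}}.
\]
With \eqref{eq:dirichlet} and \eqref{eq:increment}, we obtain
\[
\Ent Z\le6m\,(\E f^2+z^m)+\frac{96T}{h}\,e^{-1/\sqrt z}.
\]
Fix an integer $m>2+2\kappa/b$. Recall that $t^{-b}\le z\le t^{-b/2}$ and $h=4\sqrt{K_\kappa}\,z\,t^{-\kappa/2}$. If $t_*$ is large enough, depending only on $b$, $\kappa$ and $K_\kappa$, then both $z^m$ and the last term are at most $h^2$. Thus $\Ent Z\le(6m+1)\E Z$.

\emph{Step 4: conclusion.} Let $\G=\{Z\ge\E Z/2\}$ and $d\Qb=(Z/\E Z)\,d\Pb$, so that $\Qb(\G)\ge1/2$. The relative entropy of $\Qb$ with respect to $\Pb$ is $\Ent Z/\E Z$. The data-processing inequality for the partition $\{\G,\G^c\}$ gives
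\[
\frac12\log\frac1{\Pb(\G)}\le\Qb(\G)\log\frac1{\Pb(\G)}\le6m+1+\log2 .
\]
So $\Pb(\G)\ge\pi_0:=e^{-12m-2}/4$. By \eqref{eq:mean}, $\E Z\ge5h^2$. On $\G$ we therefore have $\|\Phi_Ty\|\ge|f|\ge h$.
\end{proof}

\subsection{The lower bound}
\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Taking a countable intersection, it is enough to treat one $\beta>\beta_*$. Choose $b>a$ with $b/(1+b)<\beta$. For dyadic $t$, let $\mathcal E_t$ be the event that some integer multiple $z\in(0,1]$ of $t^{-b}$ satisfies
\begin{equation}\label{eq:event}
\|\eta_{\lfloor t/z\rfloor}(z)\|\ge t^{-b-1}.
\end{equation}
Let $\mathcal E$ be the event that infinitely many of the $\mathcal E_t$ occur. We first show that $\Pb(\mathcal E)=1$. By \eqref{eq:beta}, one of the two following cases holds.

\emph{Case 1: $b>\s-1$.} Choose $\kappa\in[0,1)$ and $\alpha>\s$ with $\alpha-\kappa<b$. As $\kappa<1\le\s$, we have $C_\kappa<\infty$. For $t\in\T_\alpha$, take $z=t^{-b}$ and $T=\lfloor t/z\rfloor$. As in \eqref{eq:mean}, the mean of $\ip{v_t}{\eta_T(z)}$ is at least $p_t/4\ge t^{-\alpha/2}/4$. By Proposition~\ref{prop:variance}, its variance is $O(t^{-b-\kappa})=o(t^{-\alpha})$. Since $\alpha<b+1$, Chebyshev's inequality shows that $\Pb(\mathcal E_t)\to1$ along $\T_\alpha$. Hence $\Pb(\mathcal E)=1$.

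\emph{Case 2: $b>(\s-\cc)/2$.} Choose $\kappa\in[0,1]$ with $K_\kappa<\infty$, and $\alpha>\s$, such that $\alpha-\kappa<2b$. Fix $j\ge1$. The map $z\mapsto\eta_j(z)$ is a polynomial of degree at most $j$, with $\eta_j(0)=\eta_0$. Its finite difference of order $j+1$ vanishes, that is,
\[
\eta_0=\sum_{i=1}^{j+1}(-1)^{i+1}\binom{j+1}{i}\eta_j(it^{-b}).
\]
So there is an $\F_j$-measurable choice of $z\in\{t^{-b},\dots,(j+1)t^{-b}\}$ with $\|P_t\eta_j(z)\|\ge2^{-j-1}p_t$. For all large $t\in\T_\alpha$, we have $z\le t^{-b/2}$ and
\[
2^{-j-1}p_t\ge2^{-j-1}t^{-\alpha/2}\ge32(j+1)\sqrt{K_\kappa}\,t^{-b-\kappa/2}\ge32z\sigma ,
\]
with $\sigma$ as in Proposition~\ref{prop:entropy}. Conditionally on $\F_j$, apply that proposition to $y=\eta_j(z)$ and to the samples $X_{j+1},X_{j+2},\dots$ With conditional probability at least $\pi_0$, and for $T=\lfloor t/z\rfloor$,
\[
\|\eta_T(z)\|\ge\|\eta_{j+T}(z)\|\ge4z\sigma\ge t^{-b-1}.
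\]
The first inequality follows from \eqref{eq:dissip}, and the last one holds for large $t$. Thus $\Pb(\mathcal E_t\,|\,\F_j)\ge\pi_0$ for infinitely many $t$, and so $\Pb(\mathcal E\,|\,\F_j)\ge\pi_0$. The constant $\pi_0$ does not depend on $j$. L\'evy's zero-one law gives $\Pb(\mathcal E)=1$.

\emph{From small step-sizes to almost all step-sizes.} Fix a realization of the samples in $\mathcal E$. If $z$ satisfies \eqref{eq:event} and $T=\lfloor t/z\rfloor$, then $T\ge t$ and $2T\ge t/z\ge z^{-(1+b)/b}$. So there are arbitrarily large $T$, and $z_T\in(0,1]$, such that
\begin{equation}\label{eq:good}
\|\eta_T(z_T)\|\ge T^{-b-1},\qquad 1/z_T\le2T^{b/(1+b)}.
\end{equation}
For complex $\gamma$ with $|1-\gamma|\le1$ and $\|x\|\le1$, the operator $I-\gamma x\otimes x$ is normal. Its eigenvalues are $1$ and $(1-\|x\|^2)+\|x\|^2(1-\gamma)$, so it is a contraction. Hence $g(w)=\eta_T(1+w)$ is holomorphic and bounded by one on $\D$.

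Fix $r<1$. Apply Lemma~\ref{lem:cartan} with $L=\log T$ and $w=z_T-1$, for which $1-|w|=z_T$. By \eqref{eq:good}, when $T$ is large,
\[
\|g(w)\|^{L/(1-|w|)}\ge\exp\big(-2(b+1)T^{b/(1+b)}\log^2T\big)\ge\exp(-T^\beta).
\]
For infinitely many $T$, we have therefore
\[
\Leb\big\{\gamma\in[1-r,1+r]:\ \|\eta_T(\gamma)\|<\exp(-T^\beta)\big\}\le8T^{-c_r}.
\]
By Fatou's lemma, the set of $\gamma\in[1-r,1+r]$ such that $\|\eta_k(\gamma)\|<\exp(-k^\beta)$ for all large $k$ is null. Let $r\uparrow1$. We have shown that, almost surely, the conclusion of the theorem holds for almost every $\gamma\in(0,2)$. Since $\eta_k(\gamma)$ is jointly measurable in $\gamma$ and the samples, Fubini's theorem exchanges the two quantifiers.
\end{proof}

\end{document}
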